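# A SQUARE-ROOT LAW FOR LOCATING THE MAX-MIN EIGENVALUE BY THRESHOLD CALLS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cai, Peng and Zhang solve a nearest-pair problem to test whether the smallest eigenvalue of a constrained linear combination of $p\times p$ symmetric matrices can reach a threshold. They suggest bisection on the threshold to locate the max-min eigenvalue. We determine how many such solves are needed when the compact convex constraint is a black box and the value is known to lie in $[0,1]$. Let $\epsilon\le1/2$ be the accuracy and $\ell=\ln(1/\epsilon)$. If the threshold may be a matrix, order $p\sqrt\ell$ solves suffice once $\ell\ge p^2\ln^2p$. In that range no method has a smaller worst-case order, even with randomization, projections and linear optimization. For deterministic methods and all $p\ge2$ and $\epsilon\le1/2$, the optimal order is $\min\{\ell/\ln(2+\ell/\ln p),\,p\sqrt\ell\}$. These bounds count calls, not arithmetic operations.

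***Index Terms*—** Eigenvalues, Optimization methods, Oracle complexity, Projection algorithms, Lower bounds

## 1. INTRODUCTION

Several identification and source separation methods need a positive definite linear combination of given symmetric matrices [2]. Cai, Peng and Zhang [1] add a convex constraint on the coefficients and ask whether the smallest eigenvalue can reach a threshold $\sigma$. Their test computes a nearest pair between the admissible combinations and the matrices $B\succeq\sigma I$. To locate the best threshold within $\epsilon$ they suggest bisection, which takes order $\ell=\ln(1/\epsilon)$ tests.

Better searches over $\sigma$ are known. The Newton–Dinkelbach update [3], analyzed by Radzik's inequality [4], takes order $\ell/\ln\ell$ solves for fixed $p$, and inexact versions appear in [5]. Minimax analysis of one-parameter search goes back to [6] and has recently been carried out for monotone concave functions and fractional programs [7]. However, the solver of [1] returns a whole residual matrix, and it works unchanged if $\sigma I$ is replaced by any symmetric matrix. One-parameter lower bounds do not cover this freedom. Neither do the classical bounds for local oracles [8], because a nearest pair depends on the whole constraint set. Lower bounds for proximal oracles, such as [9], let the dimension grow with the number of calls.

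We therefore ask how few solves suffice with matrix thresholds, when the constraint is a black box and the answer lies in $[0,1]$. For $\ell\ge p^2\ln^2p$ the optimal order is $p\sqrt\ell$, for deterministic and randomized methods alike. Thus the worst-case number of correct digits eventually grows as the square of the number of calls. To our knowledge, neither the upper nor the lower bound was known. For smaller $\ell$ we show that no deterministic method beats scalar search by more than a constant factor.

Our algorithm combines two classical ideas: shifting a constraint by a multiplier estimate [10], and cutting through a centroid [11], with cuts counted as in mistake-bound learning [12]. The main lower bound combines the nested boxes of [8] with a lemma that hides part of a convex set from a nearest-pair call.

Section 2 defines the model. Section 3 gives the algorithm, Section 4 the matching lower bounds, and Section 5 the conclusion.

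## 2. PROBLEM FORMULATION

All matrices are real, symmetric and $p\times p$, with $p\ge2$. We write $\langle A,B\rangle=tr(AB)$, $\|\cdot\|$ for the Frobenius norm, $\lambda_p$ for the smallest eigenvalue, and $A_+$ for $A$ with its negative eigenvalues replaced by zero. The symbols $\lesssim$ and $\asymp$ hide absolute constants only. Throughout, $0<\epsilon\le1/2$ and $\ell=\ln(1/\epsilon)$.

Let $\mathcal J$ be a space of matrices that contains $I$ and is closed under squaring, with $q\doteq\dim\mathcal J-1\ge1$. The main case is the space of all symmetric matrices, where $p^2/2\le q\le p^2$. Diagonal and block diagonal matrices are other examples. Such a space contains all polynomials, and hence all spectral projectors, of its elements. Define

$$\mathcal J_+=\{Y\in\mathcal J\mid Y\succeq0\},\qquad \Delta=\{Y\in\mathcal J_+\mid tr\,Y=1\}.$$

The set $\Delta$ has dimension $q$ and diameter at most $\sqrt2$, and its elements have norm at most 1. The closed ball in $\mathcal J$ with center $O$ and radius $r$ is $\mathbb B(O,r)$.

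Given $A_1,\dots,A_n\in\mathcal J$ and a nonempty compact convex $S\subset R^n$, let

$$\Theta=\Big\{\sum_k\alpha_kA_k\ \Big|\ \alpha\in S\Big\},\qquad \sigma^*=\max_{C\in\Theta}\lambda_p(C),\qquad h(Y)=\max_{C\in\Theta}\langle Y,C\rangle .$$

We assume $\sigma^*\in[0,1]$. When the $A_k$ form a basis of $\mathcal J$, every nonempty compact convex subset of $\mathcal J$ occurs as $\Theta$. For a threshold $M\in\mathcal J$, consider

$$d(M)\doteq\min_{B\succeq M,\ C\in\Theta}\|B-C\|=\min_{C\in\Theta}\|(M-C)_+\|.\tag{1}$$

For $M=\sigma I$ this is problem (1) of [1]. Geometrically, $d(M)$ is the distance from $M$ to $\Theta-\mathcal J_+$, and $\sigma^*I$ is the point where the line $\{\sigma I\}$ leaves that set.

A method knows the $A_k$ and learns about $S$ through adaptive calls. Each call specifies some $M\in\mathcal J$ and returns some $C\in\Theta$:

- a *threshold call* returns a minimizer in (1);
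- a *projection call* returns the minimizer of $\|M-C\|$;
- a *linear call* returns a maximizer of $\langle M,C\rangle$.

The last two are the subproblems (4) and (12) of [1]. The method must output an interval of length at most $\epsilon$ containing $\sigma^*$, for every instance and every way of breaking ties. A randomized method must do so with probability at least $2/3$. Let $Q$ and $Q^{ran}$ be the least worst-case numbers of calls for deterministic and randomized methods. Computation between calls is free.

Our algorithm also tolerates inexact answers. Call $C\in\Theta$ *$\eta$-accurate* for $M$ if its residual $D=(M-C)_+$ satisfies

$$h(D)-\langle D,C\rangle\le\eta\|D\|^2.\tag{2}$$

An inexact call returns $C$ and $h(D)$. The following standard facts are proved in Appendix A.

**Lemma 1:**

1) *Some $Y^*\in\Delta$ has $h(Y^*)=\sigma^*$. Every nonzero $D\succeq0$ satisfies $\sigma^*\le h(D)/tr\,D$.*

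2) *The function $d$ is 1-Lipschitz and $d(bI)$ is nondecreasing in $b$. For $b\ge\sigma^*$, we have $b-\sigma^*\le d(bI)\le\sqrt p\,(b-\sigma^*)$.*

3) *For $C\in\Theta$ with residual $D$, we have $M-D\preceq C$ and $\langle D,M-D\rangle=\langle D,C\rangle$. The matrix $C$ solves (1) if and only if it is 0-accurate. If it is $\eta$-accurate, then $(1-\eta)\|D\|\le d(M)\le\|D\|$.*

## 3. ALGORITHMIC FRAMEWORK AND ANALYSIS

### 3.1. Optimization Procedure

The algorithm in Table 1 keeps an upper bound $b_k$ on $\sigma^*$ and a convex set $\mathcal Y_k$ containing $Y^*$. It shifts the threshold $b_kI$ in the direction of the centroid of $\mathcal Y_k$. Each round either multiplies the residual by at most $\delta$ or cuts off a fixed fraction of $\mathcal Y_k$. The first outcome can occur about $\ell/\ln(1/\delta)$ times, and the second about $q\ln(p/\delta)$ times in the entire run. Balancing the two counts gives the square root.

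**Table 1.** Search with Matrix Thresholds

> **Input:** The accuracy $\epsilon$. Put $\delta=e^{-\sqrt{\ell/q}}/(2p)$ and $\eta=\delta^2/(48p^2)$.
>
> **Exit rule:** As soon as a call with a scalar threshold $bI$ (in Init or Step II) finds $\|D\|\le\epsilon$, output $C$ and $[b-\epsilon,b]$. All other calls must be $\eta$-accurate.
>
> **Init:** Set $k=0$, $b_0=1$, $\mathcal Y_0=\Delta$. Call the threshold $b_0I$ and let $\rho_0=\|D\|$.
>
> **Step I:** Let $Y_k$ be the centroid of $\mathcal Y_k$ and $\mu_k=2p^{3/2}\rho_k/\delta$. Call the threshold $M_k=b_kI+\mu_kY_k/\|Y_k\|$. Set $X_k=M_k-D$ and $b_{k+1}=\min\{b_k,\,h(D)/tr\,D\}$.
>
> **Step II:** Call the threshold $b_{k+1}I$ and let $\rho_{k+1}=\|D\|$.
>
> **Step III:** If $\rho_{k+1}\le\delta\rho_k$ (a *fast* round), keep $\mathcal Y_{k+1}=\mathcal Y_k$. Otherwise (a *slow* round), set $\mathcal Y_{k+1}=\{Y\in\mathcal Y_k\mid\langle X_k,Y-Y_k\rangle\le0\}$. Increase $k$ and return to Step I.

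### 3.2. Convergence Property

**Proposition 1:** *The algorithm exits after at most $12\sqrt{q\ell}+70\,q\ln p$ threshold calls. Its output satisfies $b-\epsilon\le\lambda_p(C)\le\sigma^*\le b$.*

*Proof:* By Lemma 1, $b_k\ge\sigma^*$ for all $k$, and at exit $C\succeq bI-D\succeq(b-\epsilon)I$. Before exit,

$$b_k-\sigma^*\le d(b_kI)\le\rho_k\le2d(b_kI)\le2\sqrt p\,(b_k-\sigma^*).\tag{3}$$

We prove by induction that

$$\mathcal Y_k\supseteq Y^*+\eta(\Delta-Y^*).\tag{4}$$

This is clear for $k=0$. Assume it in round $k$, and drop the index from $b,\rho,\mu,M,X$. The centroid $Y_k$ lies in the relative interior of $\Delta$, so $Y_k\succ0$. Hence $\langle M,Y^*\rangle>\sigma^*=h(Y^*)$. No element of $\Theta$ then dominates $M$, so the residual in Step I is nonzero.

Write this residual as $D=tU$ with $t=\|D\|$, and put

$$V=Y_k/\|Y_k\|,\qquad c=\langle U,V\rangle\in[0,1],\qquad s=tr\,U,\qquad \beta=b-h(U)/s.$$

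Lemma 1 gives $t\le2d(M)\le2(\mu+\rho)\le3\mu$. By (2), $h(U)=\langle U,X\rangle+\tau$ with $0\le\tau\le\eta t$. Since $\langle U,X\rangle=bs+\mu c-t$, we get $t=\mu c+\beta s+\tau$. Therefore

$$\langle X,V\rangle=b\,tr\,V+\mu(1-c^2)-\beta sc-\tau c.$$

Let $G=V-cU$, so that $\|G\|^2=1-c^2$ and $tr\,G\ge-\sqrt p\|G\|$. Let $\beta_+=\max(\beta,0)=b-b_{k+1}$, which is at most $\rho$ by (3). Then

$$\begin{aligned}\langle X,V\rangle&\ge b_{k+1}tr\,V+\mu\|G\|^2+\beta_+tr\,G-\tau\\&\ge b_{k+1}tr\,V-\frac{p\rho^2}{4\mu}-3\eta\mu=b_{k+1}tr\,V-6\eta\mu.\end{aligned}$$

Dividing by $tr\,V\ge1$ gives $\langle X,Y_k\rangle\ge b_{k+1}-6\eta\mu$. Also $\langle X,Y^*\rangle\le\sigma^*$, because $X\preceq C$. In a slow round, (3) gives $b_{k+1}-\sigma^*>\delta\rho/(2\sqrt p)=12\eta\mu$, so

$$\langle X,Y_k-Y^*\rangle>6\eta\mu.\tag{5}$$

On the other hand, every $Y\in\Delta$ satisfies

$$\langle X,Y-Y^*\rangle=\langle\mu V-D,\,Y-Y^*\rangle\le4\sqrt2\,\mu<6\mu.$$

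The cut therefore keeps $Y^*+\eta(Y-Y^*)$, which proves (4).

By (5), the cutting functional is not constant on $\Delta$. Grünbaum's theorem [13] states that a half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. After $T$ slow rounds, (4) thus gives $\eta^q\le(1-1/e)^T$, so

$$T\le5q\ln(7p/\delta)=5\sqrt{q\ell}+5q\ln(14p^2).$$

The quantity $d(b_kI)$ starts at no more than $\sqrt p$ and never increases. By (3), a fast round multiplies it by at most $2\delta$. If $T'$ fast rounds are completed without exit, then $\epsilon<2\sqrt p\,(2\delta)^{T'}$, so $T'\le\sqrt{q\ell}+3/2$. The number of calls is at most $1+2(T+T'+1)\le12\sqrt{q\ell}+70q\ln p$. ■

### 3.3. Stop Condition for the Inner Solver

The iteration of [1] can serve as the solver. For a threshold $M$, it forms $D_i=(M-C_i)_+$ and lets $C_{i+1}$ be the projection of $C_i+D_i$ onto $\Theta$. Alternating projections between a compact convex set and a closed convex set converge to a nearest pair [14].

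If $d(M)>0$, the left side of (2) therefore tends to zero while the right side tends to $\eta\,d(M)^2$. If $d(M)=0$, which cannot happen in Step I, the exit rule eventually applies. Each call in Table 1 thus needs only finitely many inner iterations. The value $h(D_i)$ in (2) is already computed in Step III of [1].

### 3.4. Comparison with Scalar Thresholds

The next proposition adapts one-parameter arguments (see [4], [7]) to our model. We include it as a benchmark and prove it in Appendix B.

**Proposition 2:** *Let $\mathcal J$ be the space of all symmetric matrices, and allow only $N\ge1$ exact threshold calls of the form $\sigma I$. The Newton–Dinkelbach update achieves accuracy $\sqrt p\,\big(\frac{\ln p}{2N}\big)^N$. No deterministic method achieves accuracy below $(10N+10)^{-N-1}$.*

For fixed $p$ and $\epsilon\to0$, deterministic scalar search therefore needs order $\ell/\ln\ell$ calls and cannot match Proposition 1.

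## 4. LOWER BOUND RESULTS

Threshold and projection calls both minimize the distance from $M$ to $C-\mathcal R$ over $C\in\Theta$, with $\mathcal R=\mathcal J_+$ and $\mathcal R=\{0\}$ respectively. We refer to both as *distance calls*.

Let $\Gamma$ be compact and convex, and let $\mathbb K$ be a ball. A call is *settled by* $(\Gamma,\mathbb K)$ if some $C\in\Gamma$ is a correct answer for the set $conv(\Gamma\cup\mathbb K)$. That answer is then correct for every $\Theta$ between $\Gamma$ and $conv(\Gamma\cup\mathbb K)$, so it cannot distinguish these instances.

The next lemma settles a call by a small enlargement of $\Gamma$. The radius that stays hidden does not depend on how close $M$ is to $\Gamma$.

**Lemma 2:** *Let $O\in\Gamma$, $r>0$, $0<\gamma\le1$ and $\kappa=\gamma^2r/9$. Consider a linear call, or a distance call with*

$$M\notin conv(\Gamma\cup\mathbb B(O,r))-\mathcal R.\tag{6}$$

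*There is a unit matrix $U\in\mathcal J$, depending only on $\Gamma$ and the call, with the following property. If a compact convex set $\mathcal Z\subseteq\mathbb B(0,1)$ contains some $Z$ with $\langle Z,U\rangle\ge\gamma$, then the call is settled by $(\Gamma',\mathbb B(O,\gamma\kappa/2))$, where $\Gamma'=conv(\Gamma\cup(O+\kappa\mathcal Z))$.*

*Proof:* A linear call with $M=0$ is always settled. For any other linear call take $U=M/\|M\|$. Then $O+\kappa Z$ has a larger objective value than every point of the ball.

For a distance call, let $X_0$ and $X_1$ be the projections of $M$ onto $\Gamma-\mathcal R$ and $\Gamma'-\mathcal R$, and put $W_i=M-X_i$. Both are nonzero by (6), and $\|W_1\|\le\|W_0\|$. Let $U=W_0/\|W_0\|$ and $U_1=W_1/\|W_1\|$. Write

$$X_1=(1-t)G+t(O+\kappa Z')-R,$$

with $G\in\Gamma$, $Z'\in\mathcal Z$, $R\in\mathcal R$ and $t\in[0,1]$. The point $X'=X_1-t\kappa Z'$ lies in $\Gamma-\mathcal R$, and $\mathbb B(X',tr)$ lies in the set in (6). Hence $\|W_1\|\ge t(r-\kappa)$, which gives $t\kappa\le\gamma^2\|W_1\|/8$.

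The projection inequality $\langle U,X_0-X'\rangle\ge0$ now yields

$$\langle U,W_1\rangle\ge\|W_0\|-t\kappa\ge(1-\gamma^2/8)\|W_1\|.$$

Thus $\|U_1-U\|\le\gamma/2$ and $\langle U_1,Z\rangle\ge\gamma/2$. For every $X\in\mathbb B(O,\gamma\kappa/2)$,

$$\langle U_1,X\rangle\le\langle U_1,O+\kappa Z\rangle\le\langle U_1,X_1\rangle.$$

The half-space $\{X\mid\langle U_1,X-X_1\rangle\le0\}$ therefore contains this ball. It also contains $\Gamma'-\mathcal R$, so it is stable under subtracting elements of $\mathcal R$. Hence $X_1$ remains the projection of $M$ after the ball is added, and $X_1+R\in\Gamma'$ remains a correct answer. ■

Applying Lemma 2 at successive scales to a random set gives the main lower bound. The proof is in Appendix C.

**Proposition 3:** *For every $\mathcal J$, a randomized method that achieves accuracy $\epsilon$ with at most $N\ge1$ calls satisfies $\ell\lesssim N\ln p+N^2/q$.*

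For small $N$, an adaptive construction improves the first term. The proof is in Appendix D.

**Proposition 4:** *Let $\mathcal J$ be the space of all symmetric matrices, $p\ge4$ and $1\le N\le\frac14\sqrt p\ln p$. A deterministic method that achieves accuracy $\epsilon$ with at most $N$ calls satisfies $\ell\lesssim N\ln(2+N/\ln p)$.*

Together these bounds give our main result.

**Proposition 5:**

1) *For every $\mathcal J$, if $\ell\ge q\ln^2p$, then $Q\asymp Q^{ran}\asymp\sqrt{q\ell}$.*

2) *For the space of all symmetric matrices, every $p\ge2$ and every $\epsilon\le1/2$,*

$$Q\asymp\min\Big\{\frac{\ell}{\ln(2+\ell/\ln p)},\ p\sqrt\ell\Big\}.\tag{7}$$

*The same formula holds for $Q^{ran}$ when $\ell\ge p$. Threshold calls alone achieve all the upper bounds.*

*Proof:* At least one call is needed, since no output interval contains both 0 and 1.

1) Proposition 3 gives $Q^{ran}\gtrsim\min\{\ell/\ln p,\sqrt{q\ell}\}$. In the stated range, $q\ln p\le\sqrt{q\ell}\le\ell/\ln p$, so Proposition 1 matches it.

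2) Put $x=\ell/\ln p$. If $x\le4$, bisection gives $Q\lesssim\ell\lesssim\ell/\ln(2+x)$. If $x>4$, use Proposition 2 with $N=\lceil4\ell/\ln x\rceil\lesssim\ell/\ln(2+x)$. Then $2N/\ln p\ge\sqrt x$, so the error is at most $\sqrt p\,e^{-2\ell}\le\epsilon$.

It remains for the upper bound to show $Q\lesssim p\sqrt\ell$. For $\ell\le p^2$ this follows from $Q\lesssim\ell$. For $p^2\le\ell\le p^2\ln^2p$ it follows from the bound just proved, because $\ln(2+x)\ge\ln p$. For larger $\ell$ it follows from Proposition 1.

For the lower bound, let $N=Q$. Outside the range of Proposition 4 we have $\ln p\lesssim\ln(2+N/\ln p)$. Propositions 3 and 4 therefore give, in all cases,

$$\ell\lesssim N\ln(2+N/\ln p)+N^2/p^2.$$

If $N\ge\ell$, the lower bound in (7) is immediate. Otherwise it follows by bounding $N$ by $\ell$ inside the logarithm. Finally, $\ell\ge p$ implies $\ln(2+x)\ge\frac12\ln p$, so Proposition 3 alone gives the claim for $Q^{ran}$. ■

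For example, the optimal order for diagonal matrices is $\sqrt{p\ell}$ once $\ell\ge p\ln^2p$.

## 5. CONCLUSION

In the black-box model, the bisection proposed in [1] can be improved to the order (7), and no deterministic method improves it further. Scalar thresholds attain this order for $\ell\le p^2\ln^2p$. Beyond that point matrix thresholds attain order $p\sqrt\ell$, and randomization, projection calls and linear calls save at most a constant factor.

The bounds do not charge for inner iterations or centroids. The matching lower bounds use a basis of $\mathcal J$, an arbitrary compact convex constraint and worst-case tie-breaking. They are not claimed for fewer matrices or for special constraints such as ellipsoids. We also leave the randomized order for $\ell<p$ undetermined in general.

## Appendix

### A. Proof of Lemma 1

1) Spectral projectors lie in $\mathcal J$, so $\lambda_p(C)=\min_{Y\in\Delta}\langle C,Y\rangle$ for $C\in\mathcal J$. The minimax theorem gives $Y^*$. The second claim follows from $\langle D,C\rangle\ge\lambda_p(C)\,tr\,D$.

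2) A distance function is 1-Lipschitz. Each $\|(bI-C)_+\|$ is nondecreasing in $b$. For $b\ge\sigma^*$ it lies between $b-\lambda_p(C)$ and $\sqrt p\,(b-\lambda_p(C))$. Now minimize over $C$.

3) We have $M-C\preceq D$ and $\langle D,M-C\rangle=\|D\|^2$, which give the first two claims. The convex function $C\mapsto\frac12\|(M-C)_+\|^2$ has gradient $-D$, so (2) with $\eta=0$ is its optimality condition. Finally, for every $C'\in\Theta$, (2) implies

$$\|D\|\,\|(M-C')_+\|\ge\langle D,M\rangle-h(D)\ge(1-\eta)\|D\|^2.\quad■$$

### B. Proof of Proposition 2

*Upper bound.* Start from $b_1=1$ and call $b_kI$. If the residual vanishes, then $b_k=\sigma^*$. Otherwise write it as $d_kU_k$ with $\|U_k\|=1$, let $s_k=tr\,U_k\in[1,\sqrt p]$, and set

$$b_{k+1}=h(U_k)/s_k=b_k-d_k/s_k\ge\sigma^*.$$

Any unit $U\succeq0$ of trace $s$ has $h(U)\ge b_ks-d_k$. This gives Radzik's inequality in the form

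$$b_{k+1}s-h(U)\le d_k(1-s/s_k)\le d_k\ln(s_k/s).$$

The left side equals $d_{k+1}$ for $U=U_{k+1}$, and is at least $b_{k+1}-\sigma^*$ for $U=Y^*/\|Y^*\|$. So $b_{N+1}-\sigma^*$ is at most $d_1\le\sqrt p$ times a product of $N$ nonnegative logarithms whose sum is at most $\frac12\ln p$. The arithmetic-geometric mean inequality gives the bound.

*Lower bound.* Let $J=diag(p-1,-1,\dots,-1)/\sqrt{p-1}$. Then $I$ and $J$ are orthogonal with equal norms, and $I+J\succeq0$. For a concave piecewise linear $\psi$ with slopes in $[\frac12,1]$ and $\psi(0)\in[0,1]$, take

$$\Theta=\{xI-yJ\mid0\le y\le1,\ 0\le x\le\psi(y)\}.$$

Testing against $(I+\psi'(0)J)/p$ shows that $\sigma^*=\psi(0)$. For $\sigma\le\psi(0)$, a correct answer is $\max(\sigma,0)I$.

For $\sigma>\psi(0)$, let $t$ minimize the strictly convex function $\phi(t)=\max(\sigma-\psi(t),0)^2+t^2$ on $[0,1]$. The one-sided derivatives give $0<t\le\sigma-\psi(t)$. So $C=\psi(t)I-tJ$ is the projection of $\sigma I$ onto $\Theta$ and satisfies $C\preceq\sigma I$. It is therefore 0-accurate.

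Put $\nu=1/(2N+2)$. The adversary fixes $\psi$ on $[y,1]$, records its latest slope $m$, and puts $u=\psi(y)-my$. It will keep $\psi(0)$ in $[u-2\nu y,u]$. Initially $y=1$, $\psi(1)=3/2$ and $m=1/2$. On a call $\sigma$, it extends $\psi$ linearly down to $y'=\nu y/5$ as follows.

- If $\sigma\le u-\nu y/2$, it keeps the slope $m$. Then $u'=u$ and $\sigma\le u'-2\nu y'$, so the answer $\max(\sigma,0)I$ is correct.
- Otherwise it uses the slope $m'=m+\nu$. Then $u'=u-\nu y$ and $\psi(y')+y'/m'\le u'+\frac52y'<\sigma$. For every concave continuation, the left derivative of $\phi$ at $y'$ is negative. The answer is thus determined by $\psi$ on $[y',1]$.

The intervals $[u-2\nu y,u]$ are nested in $[0,1]$. After $N$ calls, finish $\psi$ with slope $m$ or with slope $m+\nu\le1$. Both choices agree with all answers, and their values of $\sigma^*$ differ by $\nu(\nu/5)^N\ge(10N+10)^{-N-1}$. ■

### C. Proof of Proposition 3

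1) *The random instance.* Put $L=16N+1$ and

$$\gamma=\tfrac12p^{-2}3^{-\lceil L/q\rceil},\qquad w_k=\tfrac14\Big(\frac{\gamma^3}{144\sqrt p}\Big)^k.$$

Let $E_1,\dots,E_q$ be an orthonormal basis of the traceless matrices in $\mathcal J$. Start from $u_0=0$, $\Gamma_0=\{0\}$ and the box

$$\mathcal Y_0=\Big\{I/p+\sum_ay_aE_a\ \Big|\ |y_a|\le p^{-2}\Big\}.$$

This box lies in $\Delta$ because $\sqrt q\le p$.

To pass from level $k$ to level $k+1$, make a *draw* of two independent fair coins. The first chooses $j\in\{1,2\}$. The second keeps the lower or the upper third of one side of $\mathcal Y_k$, giving $\mathcal Y_{k+1}$. The sides are taken in cyclic order. Set $u_{k+1}=u_k+jw_k$ and

$$\begin{aligned}\Gamma^{(j)}&=conv\big(\Gamma_k\cup\mathbb B(u_kI,w_k)\cup\{(u_k+jw_k)I\}\big),\\ \mathcal Z_{k+1}&=\{Z\in\mathbb B(0,1)\mid\langle Z,Y\rangle\le0\text{ for all }Y\in\mathcal Y_{k+1}\},\\ \Gamma_{k+1}&=conv\big(\Gamma^{(j)}\cup(u_{k+1}I+\tfrac{\gamma^2w_k}{18}\mathcal Z_{k+1})\big).\end{aligned}$$

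The instance is $\Theta=\Gamma_L$. By induction, $u_kI\in\Gamma_k$ and $\langle C,Y\rangle\le u_k$ on $\Gamma_k\times\mathcal Y_k$. Hence $\sigma^*=u_L\in[0,1]$.

Let $\mathbb K_k=\mathbb B(u_kI,4\sqrt p\,w_k)$. It contains $\mathbb K_{k+1}$ and all the points added in draw $k+1$. So the sets $\Gamma_k$ increase, the sets $conv(\Gamma_k\cup\mathbb K_k)$ decrease, and $\Theta$ lies between them. Say that a call is *settled at level $k$* if it is settled by $(\Gamma_k,\mathbb K_k)$. It is then settled at all later levels.

2) *Given the first $k$ draws, any fixed call is settled at level $k+1$ with probability at least $1/4$.* A distance call with $M\in\Gamma^{(2)}-\mathcal R$ is settled whenever $j=2$, since distance zero is then attained.

For any other call, apply Lemma 2 with $\Gamma=\Gamma^{(1)}$, $O=(u_k+w_k)I$ and $r=w_k/2$. The ball $\mathbb B(O,r)$ consists of midpoints between $\mathbb B(u_kI,w_k)$ and $(u_k+2w_k)I$. Thus $conv(\Gamma^{(1)}\cup\mathbb B(O,r))\subseteq\Gamma^{(2)}$, and (6) holds for a distance call. The lemma supplies a unit $U$ that does not depend on the new draw. Its constants are $\kappa=\gamma^2w_k/18$ and $\gamma\kappa/2=4\sqrt p\,w_{k+1}$.

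Let the side being cut be $y_a\in[\alpha,\alpha+3\theta]$, and note that $\theta\ge4\gamma$. Let $\Pi$ be the projector onto the negative eigenspace of $U$, and define

$$Z_1=\tfrac12\big(E_a-(\alpha+\theta)I-\theta\Pi\big),\qquad Z_2=\tfrac12\big((\alpha+2\theta)I-E_a-\theta\Pi\big).$$

Both have norm at most $\frac12(1+\frac53p^{-3/2})<1$. The set $\mathcal Z_{k+1}$ contains $Z_1$ if the lower third is kept, and $Z_2$ if the upper third is kept. Moreover,

$$\langle Z_1+Z_2,U\rangle=\frac\theta2\sum_i|\lambda_i(U)|\ge2\gamma.$$

So for at least one choice of third, $\mathcal Z_{k+1}$ meets the hypothesis of Lemma 2. That choice together with $j=1$ settles the call.

3) *Counting draws.* Answer each call at the first level that settles it, using the settling answer of least norm. If no level settles it, use the correct answer of least norm. This is a valid rule for breaking ties.

Fix the random seed of the method. The first $k$ draws determine its run up to the first call not settled at level $k$, which we call *pending*. If no call is pending, they determine the output. Call draw $k+1$ *good* if no call is pending at level $k$, or if the pending call is settled at level $k+1$. After $N$ good draws no call is pending.

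By part 2, the number of good draws among the first $16N$ stochastically dominates a binomial variable with mean $4N$ and variance $3N$. By Chebyshev's inequality, it is less than $N$ with probability at most $3N/(3N+1)^2\le1/4$. Hence, with probability at least $3/4$, the first $16N$ draws determine the output.

Given those draws, $\sigma^*$ takes two equally likely values at distance $w_{16N}$. If $\epsilon<w_{16N}$, the method therefore fails with probability at least $3/8$, for every seed. Averaging gives an instance and a tie-breaking rule on which it fails with probability greater than $1/3$. So $\epsilon\ge w_{16N}$, that is,

$$\ell\le\ln4+16N\ln(144\sqrt p\,\gamma^{-3})\lesssim N\ln p+N^2/q.\quad■$$

### D. Proof of Proposition 4

Put $g=\min\{\frac12,\frac{\ln p}{4N}\}$ and $\gamma=\sqrt g$. The hypotheses give $g\ge p^{-1/2}$.

The adversary maintains a compact convex set $\Gamma$, a point $O\in\Gamma$, an interval $[u,u+w]\subseteq[0,1]$ and an orthogonal projector $P$ of rank $m\ge1$, such that:

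(a) every answer given so far lies in $\Gamma$ and is correct for $conv(\Gamma\cup\mathbb B(O,w\sqrt m))$;

(b) $O\succeq uI+w(I-P)$;

(c) $PCP\preceq uP$ for all $C\in\Gamma$.

Initially $\Gamma=\{0\}$, $O=0$, $u=0$, $w=1$ and $P=I$. Suppose $m\ge2$ and a call arrives. Put $r=\gamma w\sqrt m/4$ and distinguish two cases.

- *Case 1: the call is a distance call violating (6).* Then $M\in conv(\Gamma\cup\{F\})-\mathcal R$ for some $F=O+tU$ with $\|U\|=1$ and $0\le t\le r$. Put $v=w$.
- *Case 2: any other call.* Take $U$ from Lemma 2 and put $v=\gamma^4w/72$.

In both cases, diagonalize $PUP$ on the range of $P$. Discard the $\lceil gm\rceil$ eigenvectors whose eigenvalues are largest in absolute value, and let $P'$ project onto the remaining $m'\ge1$ eigenvectors. The squared eigenvalues sum to at most 1, so

$$\|P'UP'\|^2\le1-\gamma^2,\qquad P'UP'\preceq\frac{P'}{\gamma\sqrt m}.\tag{8}$$

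In Case 2, let $Z=(U-P'UP')/\|U-P'UP'\|$ and $F=O+\kappa Z$, with $\kappa=\gamma^2r/9$. Then $P'ZP'=0$ and, by (8), $\langle Z,U\rangle=\|U-P'UP'\|\ge\gamma$. Lemma 2 applies with $\mathcal Z=\{Z\}$, and its radius $\gamma\kappa/2$ equals $v\sqrt m$.

In either case the call is now settled by $(conv(\Gamma\cup\{F\}),\mathbb B(O,v\sqrt m))$, and the adversary gives a settling answer. By (c) and (8), $P'FP'\preceq(u+v/4)P'$. Update

$$O'=O+\tfrac v2P-\tfrac v4P',\qquad u'=u+\tfrac v4,\qquad w'=\tfrac v4,\qquad \Gamma'=conv(\Gamma\cup\{F,O'\}).$$

We have $\|O'-O\|\le v\sqrt m/2$, so the new ball lies in $\mathbb B(O,v\sqrt m)$. Both this ball and $F$ lie in the old ball, so (a) persists. Property (b) follows from $O'\succeq(u+\frac v2)I-\frac v4P'$. Property (c) follows from $P'O'P'\preceq u'P'$ and the bound on $F$. The new interval lies in the old one, and $w'\ge g^2w/288$.

We next check that $N$ calls can be handled. Since $m'\ge(1-g)m-1$,

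$$m'+1/g\ge(1-g)(m+1/g)\ge e^{-2g}(m+1/g).$$

If the rank first reaches 1 after $T$ calls, then $e^{2gT}\ge(1+gp)/(1+g)\ge\sqrt p$, where the last step uses $g\ge p^{-1/2}$. Hence $T\ge\ln p/(4g)\ge N$.

After the last call, (a) shows that both $\Gamma$ and $conv(\Gamma\cup\{O+wP\})$ agree with all answers. By (b) and (c), their max-min eigenvalues are $u$ and $u+w$. Therefore $\epsilon\ge w\ge(g^2/288)^N$, which gives $\ell\lesssim N\ln(2+N/\ln p)$. ■
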